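# Learning from Curated Aggregates: The Best Bags for Bag Level and Instance Level Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** To protect sensitive responses, an aggregator splits a dataset into bags and releases one average response per bag. The aggregator sees the features and may use them to form the bags. We ask how much this freedom is worth, and whether the bag-level and instance-level losses call for the same bags. We answer both questions for linear regression with $d$ Gaussian features, a number of bags proportional to $d$, and bags of the critical size $k\asymp d/\log d$. We show that the matrix of bag means can be given a prescribed limiting spectrum exactly when the Wishart large deviation cost of that spectrum is at most the entropy of the set of partitions. This yields a closed form for the smallest risk of the bag-level estimator. The two losses call for different bags: balanced $k$-means is asymptotically optimal for the instance-level loss, but can miss the bag-level optimum by an arbitrarily large factor. We also give a one-pass aggregator that approaches the optimum for large bags, and show that curated bags can beat singletons under label differential privacy.

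## 1 Introduction

In advertising measurement and other applications with sensitive responses, a learner often receives only group averages. The minimum group size is dictated by privacy, but the grouping is a design choice. This paper determines the value of that choice.

Consider $n=mk$ samples with $x_i\sim N(0,I_d)$ and $y_i=x_i^\top\theta_0+\xi_i$. The noise variables are i.i.d., independent of the features, and have mean zero and variance $\sigma^2>0$. A *bagging* is a map $\pi:[n]\to[m]$ whose fibers all have size $k$. Let $X\in\mathbb R^{n\times d}$ be the feature matrix, and set
$$(S_\pi)_{ai}=k^{-1/2}\mathbf 1\{\pi(i)=a\},\qquad Y_\pi=S_\pi X\in\mathbb R^{m\times d}.$$
The learner observes $X$, $\pi$ and $S_\pi y$. Javanmard, Chen, Mirrokni, Badanidiyuru and Fu (2024) compare two losses.

- **Bag-level loss:** $\hat\theta_{\rm bag}$ minimizes $\mathcal L_{\rm bag}(\theta)=\frac1n\|S_\pi y-Y_\pi\theta\|^2$.
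- **Instance-level loss:** $\hat\theta_{\rm ins}$ minimizes $\mathcal L_{\rm ins}(\theta)=\frac1n\|S_\pi^\top S_\pi y-X\theta\|^2$.

They also introduce the interpolating estimator $\hat\theta_{\rm int}$, which minimizes $(1-\rho)\mathcal L_{\rm bag}+\rho\mathcal L_{\rm ins}$. They compute its exact asymptotic risk when $k$ is fixed and the bags are independent of the data. For $m/d\to\alpha>1$, the bag-level risk is then $\sigma^2/(\alpha-1)$.

We let $\pi$ be any function of $X$, and call such bags *curated*. The aggregator does not know $\theta_0$, so we define
$$\mathrm{Risk}_\pi(\hat\theta)=\mathbb E\big[\|\hat\theta-\theta_0\|^2\mid X\big],$$
averaging over the noise and over $\theta_0$ uniform on the unit sphere. The bag-level risk equals $\sigma^2\operatorname{tr}(Y_\pi^\top Y_\pi)^{-1}$ for every $\theta_0$.

### 1.1 Summary of contributions and organization of the paper

(i) Section 2 characterizes all limiting spectra of $Y_\pi$ that curation can produce. We deduce the optimal risk of the bag-level estimator in closed form, and that of the interpolating estimator as a variational formula.

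(ii) Section 3 finds the best bags for the instance-level loss and proves that they are strictly suboptimal for the bag-level loss. It also analyzes a one-pass aggregator.

(iii) Section 4 shows that, in a high-privacy regime, curation lets the unbiased bag-level estimator beat singleton bags. Section 5 evaluates the formulas. All proofs are in the appendices.

### 1.2 Related work

**Choice of bags.** The efficiency of grouped regression was already studied by Prais and Aitchison (1954). Chen et al. (2023) show that grouping by shared feature values can be lossless for generalized additive models. Javanmard, Fahrbach and Mirrokni (2024) form bags adaptively from predicted responses. The closest work is by Agarwal et al. (2024), who pose the problem of optimal bagging for the bag-level loss. They bound the risk through the condition number of the Gram matrix of bag means, and propose $k$-means on the features as a heuristic. We determine the optimal risk itself, and we are not aware of an earlier sharp result in this regime.

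**Random matrices.** We use the Wishart large deviation principle of Hiai and Petz (1998, 2000). Our optimal spectrum is a free generalized inverse Gaussian law (Féral, 2006). A Coulomb gas calculation of the same kind as Lemma B.1 appears in Texier and Majumdar (2013). These works concern a single random matrix. Our contribution is to realize its rare spectra among the strongly dependent matrices $Y_\pi$.

**Other related works.** Bickel, Kur and Nadler (2018) ask an analogous question about projections of a Gaussian sample. Our proof combines a second moment bound with concentration, following Frieze (1990). Its truncation is modeled on the barriers used for branching Brownian motion (Bramson, 1978), and its entropy estimate is a form of Shearer's inequality.

## 2 Main results

### 2.1 Intuition: curation selects a rare Wishart matrix

For each fixed $\pi$, the matrix $Y_\pi$ has i.i.d. standard Gaussian entries. A macroscopic change in its spectrum has probability $e^{-\Theta(d^2)}$. There are at most $e^{n\log m}$ baggings. Curation can therefore change the limiting spectrum only once $n\log m$ is of order $d^2$.

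**Assumption 2.1 (Asymptotic setting).** As $d\to\infty$,
$$m/d\to\alpha\in(1,\infty),\qquad k\log d/d\to\kappa\in(0,\infty).$$
In particular, $n\log m/d^2\to\alpha\kappa$ and $d\ll n\ll d^2$.

For $Y\in\mathbb R^{m\times d}$, let $\mu_Y$ be the empirical eigenvalue distribution of $Y^\top Y/d$, and write $\mu_\pi=\mu_{Y_\pi}$. For a probability measure $\mu$ on $[0,\infty)$, define
$$\mathcal E(\mu)=\int\big(x-(\alpha-1)\log x\big)\,d\mu-\iint\log|x-x'|\,d\mu\,d\mu,\qquad I(\mu)=\tfrac12\big(\mathcal E(\mu)-\min\mathcal E\big),$$
with value $+\infty$ if $\mu$ has infinite mean.

Let $G$ be a standard Gaussian $m\times d$ matrix. By Hiai and Petz (2000, Section 5.5), $\mu_G$ satisfies the large deviation principle in the weak topology, with speed $d^2$ and good rate function $I$. The unique zero of $I$ is the Marchenko–Pastur law $\mu_{\rm MP}$, for which $\int x\,d\mu_{\rm MP}=\alpha$ and $\int x^{-1}d\mu_{\rm MP}=1/(\alpha-1)$.

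If the matrices $Y_\pi$ were independent, the attainable spectra would form the compact set
$$\mathcal M=\{\mu:\ I(\mu)\le\alpha\kappa\}.$$
In fact they are all linear functions of the same $n$ vectors. Our first theorem shows that this dependence costs nothing.

### 2.2 Linear models: the exact value of curation

**Theorem 2.2.** Under Assumption 2.1 the following hold.

(i) For every weakly open set $\mathcal O\supset\mathcal M$, with probability tending to one, $\mu_\pi\in\mathcal O$ for all baggings $\pi$.

(ii) For every $\mu\in\mathcal M$, there are baggings $\pi=\pi(X)$ such that $\mu_\pi\to\mu$ weakly and $\int x\,d\mu_\pi\to\int x\,d\mu$, in probability.

**Theorem 2.3.** Under Assumption 2.1, let $w>1$ be the unique solution of
$$4\kappa=\frac{(w-1)^2}{w}+(2-\alpha)\log w-2\log\frac{w+1}{2}+\frac{(\alpha-1)^2}{\alpha}\log\frac{\alpha w-1}{\alpha-1}.\tag{1}$$
Then
$$\min_\pi\mathrm{Risk}_\pi(\hat\theta_{\rm bag})\xrightarrow{p}\sigma^2R(\alpha,\kappa),\qquad R(\alpha,\kappa)=\frac{2\alpha w^2-w-1}{(w+1)(\alpha w-1)^2}.\tag{2}$$

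At $w=1$, formula (2) gives the risk of data-independent bags.

The lower bound in Theorem 2.3 extends to all partitions into at most $m$ bags of arbitrary sizes, with the rows of $S_\pi$ normalized to unit length. For Gaussian noise and given bags, $\sigma^2\operatorname{tr}(Y_\pi^\top Y_\pi)^{-1}$ is the minimax risk over $\theta_0\in\mathbb R^d$. Hence (2) is also the minimax risk over all estimators and all curated bags of size at least $k$. By a linear change of variables, (2) holds for the prediction risk under any nonsingular feature covariance.

**Corollary 2.4.** If in addition $\rho n/d\to\lambda\in(0,\infty)$, then
$$\min_\pi\mathrm{Risk}_\pi(\hat\theta_{\rm int})\xrightarrow{p}\min_{\mu\in\mathcal M}\int\frac{\lambda^2+\sigma^2x}{(x+\lambda)^2}\,d\mu(x).$$
The right side is smallest at $\lambda=\sigma^2$.

## 3 Discussion

### 3.1 Comparison between the best bags for the two losses

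The within-bag sum of squares of the features is $\|X\|_F^2-\|Y_\pi\|_F^2$. Balanced $k$-means clustering, here with $m$ clusters, therefore maximizes $\|Y_\pi\|_F^2$. Write $\mu^{(c)}$ for the image of $\mu$ under $x\mapsto cx$.

**Theorem 3.1.** Under Assumption 2.1, let $v>1$ solve $v-1-\log v=2\kappa$.

(i) We have
$$\max_\pi\frac{\|Y_\pi\|_F^2}{md}\xrightarrow{p}v,\qquad \max_\pi\,k\big(1-\mathrm{Risk}_\pi(\hat\theta_{\rm ins})\big)\xrightarrow{p}2v.$$

(ii) If $\pi=\pi(X)$ attains either limit, then $\mu_\pi\to\mu_{\rm MP}^{(v)}$ in probability, and
$$\mathrm{Risk}_\pi(\hat\theta_{\rm bag})\ge\frac{\sigma^2}{v(\alpha-1)}-o_p(1).$$
Moreover, $1/(v(\alpha-1))>R(\alpha,\kappa)$.

The instance-level estimator is heavily shrunk toward zero, and its best bags reduce the shrinkage by dilating the whole spectrum. The best bags for the bag-level loss instead push hardest on the small eigenvalues.

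### 3.2 Role of different factors on the optimal risk

**Number of bags.** As $\alpha\downarrow1$ with $\kappa$ fixed, the bag-level risk diverges for both random bags and $k$-means bags. The solution of (1) tends to some $w_1>1$, so
$$R(\alpha,\kappa)\to\frac{2w_1+1}{w_1^2-1}<\infty.$$
Optimal curation thus removes the peak at the interpolation threshold, for every $\kappa>0$.

**Bag size.** For small and large bags,
$$R(\alpha,\kappa)=\frac1{\alpha-1}-\frac{2\alpha\sqrt\kappa}{(\alpha-1)^2}+O\Big(\frac\kappa\alpha\Big)\quad(\kappa\to0),\qquad R(\alpha,\kappa)\sim\frac1{2\alpha\kappa}\quad(\kappa\to\infty).\tag{3}$$
The first expansion is uniform for $\alpha$ bounded away from one. Since $v\sim2\kappa$ as $\kappa\to\infty$, $k$-means still loses a factor of at least $\alpha/(\alpha-1)$ in that limit.

### 3.3 A one-pass aggregator

Theorem 2.3 does not provide an efficient algorithm. The following rule is efficient, and is nearly optimal for large $\kappa$. Fix $V\in\mathbb R^{m\times d}$, independent of the data, with rows $v_a$ such that
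$$V^\top V=(m/d)I,\qquad \max_{a,b}|v_a^\top v_b-\delta_{ab}|\to0.$$
A rescaled Haar matrix with orthonormal columns has these properties with high probability.

**Algorithm 1.** Given $\eta\in(0,1)$, set $k_1=\lceil(1-\eta)k\rceil$.

1. For $i=1,\dots,mk_1$, put sample $i$ in the bag $a$ that maximizes $v_a^\top x_i$, among bags with fewer than $k_1$ members.
2. Complete the bags to size $k$ with the remaining samples, in order of arrival.

**Proposition 3.2.** Let $R_1=R_1(\alpha,\kappa)$ be the positive solution of
$$\frac1{R_1}=\alpha-1+\frac{2\alpha\kappa}{1+R_1}.$$
Under Assumption 2.1, for every $\delta>0$ and all sufficiently small $\eta$, Algorithm 1 has bag-level risk at most $\sigma^2(R_1+\delta)$ with probability tending to one. Moreover, $R_1/R\to1$ as $\kappa\to\infty$.

## 4 Differentially private aggregate learning

Following Javanmard, Chen et al. (2024), clip the responses to $[-T,T]$ and add Laplace noise to each bag mean. Noise of scale $2T/(k\varepsilon)$ gives $\varepsilon$-label differential privacy. Curation does not affect this guarantee, because it uses only the features.

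For Gaussian responses and $T$ a large multiple of $\sqrt{\log n}$, no response is clipped with probability tending to one. We evaluate the unclipped estimator, which agrees with the private one on that event. With $\tau^2=8T^2/\varepsilon^2$, its bag-level risk is
$$(\sigma^2+\tau^2/k)\operatorname{tr}(Y_\pi^\top Y_\pi)^{-1}.$$
We consider the high-privacy regime in which this noise has an effect of order one.

**Corollary 4.1.** Suppose $n\log d/d^2\to\nu\in(0,\infty)$ and $\tau^2d/n\to\chi\in(0,\infty)$. Singleton bags have limiting risk $\chi$. If $m/d\to\alpha>1$, data-independent bags have limiting risk $(\sigma^2+\chi\alpha)/(\alpha-1)>\chi$. The best curated bags have limiting risk
$$(\sigma^2+\chi\alpha)\,R(\alpha,\nu/\alpha),$$
which equals $\chi\big(1-2\sqrt{\nu/\alpha}+O(1/\alpha)\big)$ as $\alpha\to\infty$.

Thus, for all $\nu$, $\chi$ and $\sigma$, some bag size of order $d/\log d$ strictly beats singletons. Both estimators are unbiased, so the gain does not come from shrinkage.

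## 5 Numerical illustration

The table evaluates the limiting formulas for the bag-level risk, in units of $\sigma^2$. These are not simulations. Our analysis discards terms of relative order $1/\log d$, so convergence may be slow.

| $\alpha$ | $\kappa$ | Random bags | $k$-means (lower bound) | Algorithm 1 (upper bound, $\eta\downarrow0$) | Optimal bags |
|---|---|---|---|---|---|
| 2 | 0.1 | 1 | 0.56 | 0.82 | 0.41 |
| 2 | 1 | 1 | 0.22 | 0.24 | 0.13 |
| 1.1 | 0.1 | 10 | 5.64 | 8.04 | 1.23 |
| 1.1 | 1 | 10 | 2.22 | 0.73 | 0.29 |

## 6 Conclusion

With Gaussian features and bags of size of order $d/\log d$, an aggregator can produce every limiting spectrum that a union bound permits. This determines the optimal risk for both losses and shows that they need different bags. We leave open whether the optimum can be reached in polynomial time at finite $\kappa$, and what happens for non-Gaussian features.

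## A Proof of Theorem 2.2

Distances between matrices, and Lipschitz constants, refer to the Frobenius norm. The letter $G$ denotes a standard Gaussian matrix of the appropriate size.

For (i), the rate function is good, so its infimum outside $\mathcal O$ exceeds $\alpha\kappa$. The claim follows from the large deviation upper bound and a union bound over at most $m^n=e^{(\alpha\kappa+o(1))d^2}$ baggings. The rest of this appendix proves (ii).

### A.1 Conditioning on one bagging

Fix $\mu$ with $h=I(\mu)\le\alpha\kappa$. Let $\Delta(Y)$ be the $2$-Wasserstein distance between the images of $\mu_Y$ and $\mu$ under $x\mapsto\sqrt x$. Convergence of $\Delta$ to zero is equivalent to weak convergence together with convergence of means. It therefore suffices to prove
$$\mathbb E\min_\pi\Delta(Y_\pi)\to0.$$
By Mirsky's inequality for singular values, $\Delta$ is $(1/d)$-Lipschitz.

**Lemma A.1.** For every $r>0$, $\mathbb P(\Delta(G)\le r)\ge e^{-(h+o(1))d^2}$. For every $\delta>0$, there is $L\ge1$ such that $\mathbb E e^{-Ld^2\Delta(G)}\le e^{-(h-\delta-o(1))d^2}$.

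Fix $\delta>0$, take $L$ from the lemma, and set
$$r=\delta/L,\qquad \mathcal A=\{\Delta\le r\},\qquad e^{-H}=\mathbb P(G\in\mathcal A),\qquad \varphi=e^{-Ld^2\Delta},\qquad Z=\mathbb E\varphi(G).$$
Then $\log\varphi$ is $Ld$-Lipschitz, and
$$\mathbf 1_{\mathcal A}\le e^{\delta d^2}\varphi,\qquad H\le n\log m+o(d^2),\qquad Ze^H\le e^{(\delta+o(1))d^2}.\tag{4}$$

Fix a bagging $\pi$ and write $S=S_\pi$. Let $\gamma$ be the law of $X$, and let $P$ be its conditional law given $SX\in\mathcal A$. For $U\subset[n]$, let $P_U$ and $\gamma_U$ denote the marginal laws of the rows indexed by $U$.

**Lemma A.2.** There are $c>0$ and $C_1\ge1$, depending only on $\alpha,\mu,r$, such that the following hold for large $d$.

(a) $\mathrm{KL}(P_U\|\gamma_U)\le H|U|/n$ for every $U$.

(b) $P(f>\mathbb E_Pf+7rd)\le e^{-cd^2}$ for every $1$-Lipschitz function $f$.

(c) Let $\mathcal B=\{M\in\mathbb R^{n\times d}:\|M\|_{\rm op}\le C_1\sqrt d\}$. Every orthogonal projection $\Pi$ on $\mathbb R^n$ of rank at most $m$ satisfies $P(\operatorname{dist}(\Pi X,\mathcal B)>11rd)\le e^{-cd^2}$.

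### A.2 Classifying overlaps

Choose a constant $\eta\in(0,1)$ such that $C_1\sqrt{\eta md}\le rd$ for large $d$. Given a second bagging $\pi'$, call a cell $\pi^{-1}(a)\cap\pi'^{-1}(b)$ *large* if it has at least $\eta k$ elements. Let $U$ be the union of the large cells. We call $\omega=(U,\pi'|_U)$ the *pattern* of $\pi'$.

Each bag of $\pi$ contains at most $1/\eta$ large cells. A pattern is specified by listing their labels $b$, and then stating which of these cells, if any, contains each sample. The number of patterns is therefore at most
$$(m+1)^{m/\eta}(1+1/\eta)^n=e^{o(d^2)}.\tag{5}$$
A uniformly random $\pi'$ has a given pattern with $|U|=u$ with probability at most
$$\frac{k^u}{n(n-1)\cdots(n-u+1)}\le(e/m)^u.\tag{6}$$

Decompose the identity of $\mathbb R^n$ into orthogonal projections as $I_U+\Pi+Q$. Here $I_U$ projects onto the coordinates in $U$, and $\Pi$ projects onto the span of the indicators of the sets $D_a=\pi^{-1}(a)\setminus U$. Then $SQ=0$.

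Write $S'=S_{\pi'}$. No cell inside $D_a$ is large, so
$$\|S'\Pi\|_F^2=\sum_{a:D_a\ne\emptyset}\ \sum_b\frac{|D_a\cap\pi'^{-1}(b)|^2}{k|D_a|}\le\eta m.\tag{7}$$

Define
$$F_\omega(X)=\mathbb E_G\,\varphi\big(S'I_UX+S'(\Pi+Q)G\big).$$
This depends on $\pi'$ only through $\omega$. Indeed, $S'(\Pi+Q)G$ has independent entries, with variance $1-|U\cap\pi'^{-1}(b)|/k$ in row $b$.

The function $F_\omega$ involves only the rows of $X$ in $U$. It satisfies $\mathbb E_\gamma F_\omega=Z$, and $\log F_\omega$ is $Ld$-Lipschitz. The Donsker–Varadhan inequality and Lemma A.2(a) give
$$\mathbb E_P\log F_\omega\le\log Z+H|U|/n.$$

Let $\mathcal G_\pi$ be the event that $SX\in\mathcal A$ and that every pattern satisfies
$$\log F_\omega(X)\le\log Z+H|U|/n+7\delta d^2,\qquad \operatorname{dist}(\Pi X,\mathcal B)\le11rd.\tag{8}$$
By Lemma A.2(b), Lemma A.2(c) and (5), we have $P(\mathcal G_\pi)\ge1/2$ for large $d$.

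### A.3 Calculating the second moment

Fix $\pi'$ with pattern $\omega$. Since $SQ=0$, under $P$ the matrix $QX$ is independent of $(I_UX,\Pi X)$ and has the law of $QG$. Condition (8) for this pattern depends only on $(I_UX,\Pi X)$. When it holds, (7) gives
$$\|S'\Pi X\|_F\le C_1\sqrt{\eta md}+11rd\le12rd.$$
Consequently,
$$P(S'X\in\mathcal A\mid I_UX,\Pi X)\le e^{13\delta d^2}\,\mathbb E_G\varphi(S'I_UX+S'QG)\le e^{14\delta d^2}F_\omega(X).$$
The first inequality uses (4) and the Lipschitz bound on $\log\varphi$. The second uses the same Lipschitz bound, the independence of $\Pi G$ and $QG$, and Jensen's inequality in the form
$$\mathbb E e^{-Ld\|S'\Pi G\|_F}\ge e^{-Ld\sqrt{\eta md}}\ge e^{-\delta d^2}.$$
Combining this with (8), we obtain
$$P(\mathcal G_\pi\cap\{S'X\in\mathcal A\})\le Ze^{21\delta d^2+H|U|/n}.$$

Now average over $\pi'$. By (4), (5) and (6), the average of $e^{H|U|/n}$ is at most
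$$e^{o(d^2)}\max_{0\le u\le n}\big(e^{1+H/n}/m\big)^u=e^{o(d^2)}.$$
Let $N$ count the baggings $\pi$ for which $\mathcal G_\pi$ occurs. Under the original law $\gamma$, for large $d$,
$$\mathbb P(N>0)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\frac{(e^{-H}/2)^2}{e^{-H}Ze^{(21\delta+o(1))d^2}}\ge e^{-23\delta d^2}.$$

The function $f(X)=d\min_\pi\Delta(S_\pi X)$ is $1$-Lipschitz, and $f\le rd$ whenever $N>0$. Gaussian concentration gives $\mathbb P(f\le\mathbb Ef-t)\le e^{-t^2/2}$. Hence
$$\mathbb Ef/d\le r+\sqrt{46\delta}\le\delta+\sqrt{46\delta}.$$
Since $\delta$ was arbitrary, the proof is complete. ∎

## B Proof of Theorem 2.3

The first lemma solves the variational problem. The second controls the few small singular values that weak convergence does not detect.

**Lemma B.1.** The functional $\int x^{-1}d\mu$ has a unique minimizer $\mu_w$ on $\mathcal M$, with value $R(\alpha,\kappa)$. Its support lies in $[(\sqrt\alpha-1)^2,\infty)$, and it is not a dilation of $\mu_{\rm MP}$. The function $R$ is continuous in $\kappa$ and satisfies (3).

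**Lemma B.2.** Let $\eta>0$ be sufficiently small in terms of $\alpha$, and let $k_1=\lceil(1-\eta)k\rceil$. Suppose the first $mk_1$ samples are placed in bags of size $k_1$, using only their own features. Assume that the resulting spectrum converges in probability to a law $\mu$ with $\int x^{-2}d\mu\le C$. Complete the bags with the other samples in a fixed order. Then, with probability tending to one,
$$\operatorname{tr}(Y_\pi^\top Y_\pi)^{-1}\le\int x^{-1}d\mu+O_{\alpha,C}(\eta^{1/6}).$$

**Lower bound.** We have $\operatorname{tr}(Y_\pi^\top Y_\pi)^{-1}=\int x^{-1}d\mu_\pi$, and this functional is lower semicontinuous. Apply Theorem 2.2(i) to the open set $\{\mu:\int x^{-1}d\mu>R-\delta\}$.

For a partition into at most $m$ bags of arbitrary sizes, pad $Y_\pi$ to $m$ rows with independent Gaussian rows. The result is standard Gaussian, and padding can only decrease the inverse trace. There are at most $m^n$ such partitions, so the same union bound applies.

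**Upper bound.** Apply Theorem 2.2(ii) to the first $mk_1$ samples, taking as target the minimizer in Lemma B.1 for the parameter $(1-\eta)\kappa$. Lemma B.2 then gives a bagging with inverse trace at most $R(\alpha,(1-\eta)\kappa)+O_\alpha(\eta^{1/6})$. Let $\eta\downarrow0$. ∎

## C Proofs of the remaining results

Since $n/d\to\infty$, we have $\|X^\top X/n-I\|_{\rm op}\to0$ in probability. We use this throughout.

### C.1 Proof of Corollary 2.4

Write $Y=Y_\pi$. The interpolating estimator is
$$\hat\theta_{\rm int}=\big((1-\rho)Y^\top Y+\rho X^\top X\big)^{-1}Y^\top S_\pi y.$$
Here $\rho\to0$ and $\|\rho X^\top X/d-\lambda I\|_{\rm op}\to0$. Therefore
$$\hat\theta_{\rm int}=(I+E_\pi)(Y^\top Y+\lambda dI)^{-1}Y^\top S_\pi y,\qquad \max_\pi\|E_\pi\|_{\rm op}=o_p(1).$$
The ridge estimator on the right has risk $\int(\lambda^2+\sigma^2x)(x+\lambda)^{-2}d\mu_\pi$. The integrand is bounded and continuous, so Theorem 2.2 gives the limit. For every $x$, the integrand is minimized at $\lambda=\sigma^2$. ∎

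### C.2 Proof of Theorem 3.1

The definition of $I$ gives
$$I(\mu^{(c)})=I(\mu)+\tfrac12\Big((c-1)\int x\,d\mu-\alpha\log c\Big).\tag{9}$$
Thus $I(\mu_{\rm MP}^{(v)})=\alpha\kappa$. Theorem 2.2(ii) provides a bagging $\pi_0$ with this limiting spectrum and with $\|Y_{\pi_0}\|_F^2/(md)\to v$. Conversely, for fixed $\pi$ and $u>1$,
$$\mathbb P(\|Y_\pi\|_F^2\ge umd)\le e^{-md(u-1-\log u)/2}.\tag{10}$$
A union bound with $u>v$ proves the first limit.

Put $J=(X^\top X)^{-1}Y_\pi^\top Y_\pi$. Then
$$\mathrm{Risk}_\pi(\hat\theta_{\rm ins})=1-\frac2d\operatorname{tr}J+\frac1d\|J\|_F^2+\sigma^2\|(X^\top X)^{-1}Y_\pi^\top\|_F^2.$$
Dropping the last two terms gives, uniformly in $\pi$,
$$k\big(1-\mathrm{Risk}_\pi(\hat\theta_{\rm ins})\big)\le\frac{2k}{d}\operatorname{tr}J=(2+o_p(1))\frac{\|Y_\pi\|_F^2}{md}.\tag{11}$$

We check that both dropped terms are $o_p(1/k)$ for $\pi_0$. The variance term is $O_p(d^2/n^2)$. With high probability, the support of $\mu_{\pi_0}$ lies below $\|X\|_{\rm op}^2/d\le2n/d$. For $b$ to the right of the limiting support, convergence of means gives
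$$\int x^2d\mu_{\pi_0}\le b^2+\frac{2n}d\int_{x>b}x\,d\mu_{\pi_0}=o_p(n/d).$$
Hence $\|J\|_F^2/d=o_p(d/n)=o_p(1/k)$. This proves (i).

For (ii), either hypothesis implies $\|Y_\pi\|_F^2/(md)\to v$, by (11) and (i). Let $\bar Y_\pi=\sqrt{md}\,Y_\pi/\|Y_\pi\|_F$. For fixed $\pi$, this matrix is independent of $\|Y_\pi\|_F$. The large deviation principle and chi-square concentration show that its spectrum leaves a given neighborhood of $\mu_{\rm MP}$ with probability at most $e^{-cd^2}$.

Choose $u\in(1,v)$ with $\alpha(u-1-\log u)/2+c>\alpha\kappa$. By (10), independence and a union bound, with high probability every bagging with $\|Y_\pi\|_F^2\ge umd$ has $\mu_{\bar Y_\pi}$ in that neighborhood. Thus $\mu_\pi\to\mu_{\rm MP}^{(v)}$. Lower semicontinuity gives the risk bound, and Lemma B.1 gives the strict inequality. ∎

### C.3 Proof of Proposition 3.2

First apply step 1 to all samples, with $k_1=k$. During the first $(1-\delta)n$ steps, at least $\delta m$ bags are open. By the Sudakov–Fernique inequality, the conditional mean of $v_{\pi(i)}^\top x_i$ given the past is then at least $(1-o(1))\sqrt{2\log m}$. In later steps it is nonnegative. The conditional variances are at most $1+o(1)$, by the Gaussian Poincaré inequality. Since $\delta$ is arbitrary,
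$$t_\pi:=\frac{\operatorname{tr}(V^\top Y_\pi)}{\sqrt m}=\frac1{\sqrt n}\sum_i v_{\pi(i)}^\top x_i\ge(1-o_p(1))\,t_*,\qquad t_*=\sqrt{2n\log m}.$$

For a fixed bagging, $t_\pi$ is standard Gaussian and independent of $Y_\pi^\perp=Y_\pi-t_\pi V/\sqrt m$. A union bound gives $\max_\pi t_\pi\le(1+o_p(1))t_*$.

The matrix $M=t_*V/\sqrt m$ satisfies $M^\top M/m=(2\kappa+o(1))I$. By Dozier and Silverstein (2007), $\mu_{M+G}$ converges to a law $\zeta$ whose Stieltjes transform $s(z)=\int(x-z)^{-1}d\zeta$ satisfies
$$1=\frac{2\alpha\kappa\,s}{1+s}+(\alpha-1)s-zs(1+s),\qquad z<0.\tag{12}$$

The bounded-Lipschitz distance between the law of the singular values of $Y/\sqrt d$ and a fixed law is $(1/d)$-Lipschitz in $Y$. By Gaussian concentration, for fixed $\pi$ the spectrum of $M+Y_\pi^\perp$ therefore leaves a given neighborhood of $\zeta$ with probability at most $e^{-cd^2}$. The probability that this happens for some $\pi$ with $t_\pi\ge(1-\delta)t_*$ is at most
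$$m^ne^{-(1-\delta)^2n\log m}e^{-cd^2},$$
which tends to zero for small $\delta$. The algorithm's bagging has $|t_\pi-t_*|=o_p(d)$, so its spectrum converges to $\zeta$.

Equation (12) gives $s\le1/(\alpha-1)$. Letting $z\uparrow0$ gives $\int x^{-1}d\zeta=R_1$. Comparing (12) at $z$ and at $0$ yields
$$(\alpha-1)(s(0)-s(z))\le-z\,s(z)(1+s(z)),$$
and hence $\int x^{-2}d\zeta\le\alpha/(\alpha-1)^3$.

Apply these conclusions with $(1-\eta)\kappa$ in place of $\kappa$, use Lemma B.2, and take $\eta$ small. Finally, $R_1\sim1/(2\alpha\kappa)$ as $\kappa\to\infty$, which matches (3). ∎

### C.4 Proof of Corollary 4.1

The singleton risk is $(\sigma^2+\tau^2)\operatorname{tr}(X^\top X)^{-1}\to\chi$. When $m/d\to\alpha$, we have $\tau^2/k\to\chi\alpha$ and $\kappa=\nu/\alpha$. The remaining claims follow from $\operatorname{tr}(G^\top G)^{-1}\to1/(\alpha-1)$, Theorem 2.3 and (3). ∎

## D Proof of intermediate lemmas

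### D.1 Proof of Lemma A.1

Let $\bar x=\int x\,d\mu$. There are $b>0$ and a closed weak neighborhood $\mathcal N$ of $\mu$ such that $\mu_Y\in\mathcal N$ and $\int x\,d\mu_Y\le\bar x+b$ together imply $\Delta(Y)\le r$. By lower semicontinuity, we may shrink $\mathcal N$ so that
$$I(\tilde\mu^{(1/2)})\ge I(\mu^{(1/2)})-b/8\qquad\text{for all }\tilde\mu\in\mathcal N.$$

The density of $G$ relative to the law of $\sqrt2G$ is $2^{md/2}e^{-\|Y\|_F^2/4}$. The large deviation upper bound and (9) give
$$\mathbb P\Big(\mu_G\in\mathcal N,\ \int x\,d\mu_G>\bar x+b\Big)\le2^{md/2}e^{-(\bar x+b)d^2/4}\,\mathbb P(\mu_{\sqrt2G}\in\mathcal N)\le e^{-(h+b/8-o(1))d^2}.$$
The large deviation lower bound gives $\mathbb P(\mu_G\in\mathcal N)\ge e^{-(h+o(1))d^2}$. Subtracting proves the first claim.

For the second, choose a closed neighborhood of $\mu$ on which $I\ge h-\delta$. Outside it, $\Delta\ge r_0$ for some $r_0>0$. Take $L=\max(1,h/r_0)$ and split the expectation over this neighborhood and its complement. ∎

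### D.2 Proof of Lemma A.2

(a) Let $c_i=\mathbb E_P\,\mathrm{KL}\big(P_{x_i\mid x_1,\dots,x_{i-1}}\|N(0,I_d)\big)$. The chain rule gives $\sum_ic_i=\mathrm{KL}(P\|\gamma)=H$. The chain rule and convexity also give
$$\mathrm{KL}(P_U\|\gamma_U)\le\sum_{i\in U}c_i.$$
The law $P$ is invariant under permutations of $[n]$ that map bags to bags, and this group acts transitively. Averaging the inequality over the images of $U$ proves (a).

(b) Truncate and discretize the quantile function of $\mu$. For large $d$, this gives a deterministic rectangular diagonal matrix $M$, with decreasing nonnegative diagonal, such that $\|M\|_{\rm op}\le C\sqrt d$ and $\Delta(M)\le r$. The singular value vector of every $Y\in\mathcal A$ is within $2rd$ of that of $M$.

The conditional law of $SX$ is invariant under left and right orthogonal multiplication. We can therefore couple $X\sim P$ with
$$\tilde X=(I-S^\top S)G+S^\top O_1MO_2$$
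so that $\|X-\tilde X\|_F\le3rd$. Here $G,O_1,O_2$ are independent, and $O_1,O_2$ are Haar distributed on $SO(m)$ and $SO(d)$. Restricting to determinant one changes at most the sign of one entry of $M$, at a cost of $2C\sqrt d\le rd$.

The function $f(\tilde X)$ is $1$-Lipschitz in $G$ and $C\sqrt d$-Lipschitz in each $O_j$. Haar measure on $SO(p)$ satisfies a logarithmic Sobolev inequality with constant $O(1/p)$ (Meckes, 2019, Chapter 5). By tensorization, $f(\tilde X)$ exceeds its mean by $rd$ with probability at most $e^{-cd^2}$. The coupling changes both the value and the mean by at most $3rd$, which proves (b).

(c) Take $C_1=C+\sqrt\alpha+2$. The matrix $\Pi(I-S^\top S)$ is a contraction of rank at most $m$. Hence $W=\Pi(I-S^\top S)G$ satisfies
$$\mathbb E\|W\|_F^2\le md,\qquad \mathbb P\big(\|W\|_{\rm op}>(\sqrt\alpha+2)\sqrt d\big)\le e^{-d/4}.$$
By Cauchy–Schwarz, $\mathbb E\operatorname{dist}(\Pi\tilde X,\mathcal B)=o(1)$. Thus $\mathbb E_P\operatorname{dist}(\Pi X,\mathcal B)\le4rd$, and (c) follows from (b). ∎

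### D.3 Proof of Lemma B.1

For $w\ge1$, define
$$t=\frac{w-1}{w+1},\qquad A=\frac\alpha{1-t},\qquad B=\frac1{1+t},\qquad g=A-B,\qquad \beta=tg^2,\qquad x_\pm=(\sqrt A\pm\sqrt B)^2.$$
Let
$$d\mu_w(x)=\frac1{2\pi}\Big(\frac1x+\frac{tg}{x^2}\Big)\sqrt{(x-x_-)(x_+-x)}\;\mathbf 1_{[x_-,x_+]}(x)\,dx.$$
Put $\Phi(x)=x-(\alpha-1)\log x+\beta/x$. Let $q(z)=\sqrt{(z-x_-)(z-x_+)}$, with $q(z)\sim z$ at infinity. We claim that
$$\int\frac{d\mu_w(x)}{z-x}=\frac12\Big[\Phi'(z)-\Big(\frac1z+\frac{tg}{z^2}\Big)q(z)\Big].\tag{13}$$

Near zero,
$$q(z)=-g+\frac{A+B}{g}z+\frac{2AB}{g^3}z^2+O(z^3).$$
Since $g-t(A+B)=\alpha-1$, the right side of (13) has no pole at zero. Since $A+B-tg=\alpha+1$, it is asymptotic to $1/z$ at infinity. Stieltjes inversion proves (13), and shows that $\mu_w$ has mass one. Evaluating at zero gives
$$\mathsf R(w):=\int x^{-1}d\mu_w=\frac Bg+\frac{tAB}{g^2}=\frac{2\alpha w^2-w-1}{(w+1)(\alpha w-1)^2}.$$

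By (13), the function $\Phi(x)-2\int\log|x-x'|\,d\mu_w(x')$ decreases on $(0,x_-)$, is constant on $[x_-,x_+]$, and increases afterward. These are the sufficient conditions for an equilibrium measure (Saff and Totik, 1997, Chapter I). Hence $\mu_w$ is the unique minimizer of
$$2I(\mu)+\beta\int x^{-1}d\mu.\tag{14}$$
In particular, $I(\mu_1)=0$.

Comparing the minimizers at $w$ and $w'$ shows that $2I(\mu_{w'})-2I(\mu_w)$ lies between $\beta(w)(\mathsf R(w)-\mathsf R(w'))$ and $\beta(w')(\mathsf R(w)-\mathsf R(w'))$. Thus $2\frac{d}{dw}I(\mu_w)=-\beta\mathsf R'$. Direct calculation gives
$$\beta=\frac{(w^2-1)(\alpha w-1)^2}{4w^2},\qquad \mathsf R'(w)=-\frac{2\alpha(\alpha w^3-1)}{(w+1)^2(\alpha w-1)^3},$$
and therefore
$$\frac4\alpha\frac{d}{dw}I(\mu_w)=\frac{(w-1)(\alpha w^3-1)}{w^2(w+1)(\alpha w-1)}=1-\frac1{w^2}+\frac{2-\alpha}w-\frac2{w+1}+\frac{(\alpha-1)^2}{\alpha w-1}.\tag{15}$$

The integral of (15) from $1$ to $w$ is the right side of (1). It increases continuously from zero to infinity. So (1) has a unique solution $w>1$, which is continuous in $\kappa$ and satisfies $I(\mu_w)=\alpha\kappa$. Since $\beta>0$, uniqueness in (14) shows that every other $\mu\in\mathcal M$ has $\int x^{-1}d\mu>\mathsf R(w)$.

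The support bound follows from $A\ge\alpha$ and $B\le1$. The ratio $x_+/x_-$ determines $A/B=\alpha w$, so $\mu_w$ is not a dilation of $\mu_1=\mu_{\rm MP}$.

Finally, (15) gives $w=1+4\sqrt\kappa+O(\kappa)$ as $\kappa\to0$, uniformly for $\alpha$ bounded away from one. It also gives $w\sim4\kappa$ as $\kappa\to\infty$. Substituting into the formulas for $\mathsf R$ and $\mathsf R'$ yields (3). ∎

### D.4 Proof of Lemma B.2

Condition on the first $mk_1$ samples, and let $Y_1$ be their normalized bag matrix. The completed matrix is
$$Y=\sqrt{k_1/k}\,Y_1+\sqrt{1-k_1/k}\,G.$$
The second term has operator norm $O(\sqrt{\eta d})$ with high probability.

Rotate on the right so that $Y_1$ has orthogonal columns. Call a column *short* if its norm in $Y_1$ is at most $\eta^{1/3}\sqrt d$. By Markov's inequality for $\mu$, there are at most $(C\eta^{4/3}+o_p(1))d$ short columns.

Split $Y=(Y_{\rm l},Y_{\rm s})$ into long and short columns. Weyl's inequality gives, with high probability,
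$$\operatorname{tr}(Y_{\rm l}^\top Y_{\rm l})^{-1}\le(1+O(\eta^{1/6}))\int x^{-1}d\mu+o_p(1).$$
It also shows that $D=(Y_{\rm l}^\top Y_{\rm l})^{-1}Y_{\rm l}^\top Y_{\rm s}$ has operator norm at most $2$, for small $\eta$.

Let $\Gamma$ be the diagonal block of $(Y^\top Y)^{-1}$ indexed by the short columns. Block inversion gives
$$\operatorname{tr}(Y^\top Y)^{-1}=\operatorname{tr}(Y_{\rm l}^\top Y_{\rm l})^{-1}+\operatorname{tr}\big((I+D^\top D)\Gamma\big).$$
Each diagonal entry of $\Gamma$ is the inverse squared distance from one column of $Y$ to the span of the others. That squared distance stochastically dominates $(1-k_1/k)\chi^2_{m-d+1}$. By a union bound, all these squared distances exceed $\eta(m-d)/2$ with high probability. Hence $\operatorname{tr}\Gamma=O(\eta^{1/3})+o_p(1)$, which proves the lemma. ∎
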